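# Packing Steiner Trees: Lifting Facets to Larger Net Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a graph on $n$ nodes and let $T_1,\dots,T_N$ be node sets, called nets. Grötschel, Martin and Weismantel proved that every nontrivial facet of the Steiner tree polyhedron of $T_1$ yields a facet of the Steiner tree packing polyhedron, provided that $G$ is complete, all capacities are one and the nets are disjoint. We extend this theorem in two directions. First, for complete graphs with any capacities, disjointness can be replaced by the weaker conditions $2N\le n$ and $|T_1|+N\le n$. Neither bound can be raised by one. Second, we lift joint facets. Every facet with nonnegative coefficients for the first $m$ nets yields a facet for all $N$ nets if each set $W$ with $1\le |W|\le n/2$ is left by at least $2m(|W|-1)+\lambda$ edges. Here $\lambda$ is explicit and depends only on $N$ and the sizes of the $m$ nets. With unit capacities this covers all nontrivial facets. The factor $2m$ is best possible for every $m$. In the original setting of complete graphs, unit capacities and disjoint nets, all nontrivial facets for $m$ nets lift if $n\ge 4m+1$ and at least three nodes lie outside these nets. This fails for $n=4m-6$, $m\ge5$.

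## 1 Introduction

Given a graph $G=(V,E)$ with edge capacities and a list of nets $T_1,\dots,T_N\subseteq V$, the Steiner tree packing problem asks for edge sets that connect the nets and together respect the capacities. A cutting plane algorithm for this problem uses inequalities that involve only one net or a few. One would like to know that such an inequality stays facet-defining when the other nets are added with coefficient zero. In that case we say that it *lifts*.

The basic result is due to Grötschel, Martin and Weismantel [GMW96a, Theorem 5.3]. If $G$ is complete, the capacities are one and the nets are pairwise disjoint, then every nontrivial facet for a single net lifts. This applies, for example, to complete-graph instances of the facets studied by Chopra and Rao [CR94]. Several classes of joint facets, which involve more than one net, were found in [GMW96a] and [GMW96b]. We know of no extension of the lifting theorem to overlapping nets or to arbitrary joint facets. (We have not consulted the thesis [M92], to which [GMW96a] refers for some proofs.)

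We prove four lifting theorems. Let $n=|V|$, and let $\tau=|T_1|+\dots+|T_m|$ be the total size of the $m$ nets for which the facet is given. Capacities are arbitrary positive integers.

1. If $G$ is complete, $m=1$, $2N\le n$ and $|T_1|+N\le n$, every nontrivial facet lifts, however the nets overlap. Disjoint lists satisfy both bounds, so this contains the theorem of [GMW96a]. Both bounds are sharp.
2. In any graph, every facet with nonnegative coefficients lifts if
$$|\delta(W)|\ge 2m(|W|-1)+\max\{2N,\ \tau+N-m+1\}\quad\text{whenever } 1\le|W|\le n/2.$$
The factor $2m$ cannot be lowered, even at the price of a larger additive term.
3. If $G$ is complete, the nets are disjoint, $m\ge2$, $\tau\le n-3$ and $n\ge4m+1$, every facet with nonnegative coefficients lifts. For $m\ge5$ and $n=4m-6$ this is false.
4. If each node lies in at most $\Delta$ of the added nets and the minimum degree is at least $\max\{n/2+2m+12\Delta+8,\ \tau+\Delta+1\}$, every facet with nonnegative coefficients lifts. This allows a number of nets quadratic in $n$.

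For unit capacities, all nontrivial facets in 2–4 have nonnegative coefficients.

From [GMW96a] we take the plan of completing edge-minimal tight solutions while keeping one edge free, and the use of a leaf count. Our completions come from the tree packing theorem of Tutte [T61] and Nash-Williams [N61] and from Haxell's theorem on independent transversals [H01].

Section 2 fixes the notation. Section 3 reduces lifting to a completion problem, which is treated in section 4. The lifting theorems are proved in section 5. Section 6 constructs the facets that do not lift.

## 2 Definitions and Notation

Graphs are finite and simple, and $n=|V|$. We write $\delta(W)$ for the set of edges with exactly one end in $W$. For a partition $V_1,\dots,V_p$ of $V$, the set of edges joining different classes is $\delta(V_1,\dots,V_p)$. For $F\subseteq E$, $d_F(v)$ is the number of edges of $F$ at $v$, and $x(F)=\sum_{e\in F}x_e$.

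A *net* is a set of at least two nodes, its *terminals*. The nets of a list may overlap or coincide.

**Definition 2.1** *A **Steiner tree** for a net $T$ is an edge set that contains a path between any two terminals. It is **edge-minimal** if it is a tree all of whose leaves are terminals. Let $c_e$, $e\in E$, be positive integers. A **packing** for $\mathcal N=(T_1,\dots,T_N)$ is a tuple $P=(P_1,\dots,P_N)$ of Steiner trees for these nets in which each edge $e$ occurs at most $c_e$ times. The convex hull of the incidence vectors $\chi^P=(x^k_e)$ of all packings is $\operatorname{STP}(G,\mathcal N,c)$.*

As in [GMW96a], a Steiner tree may contain superfluous edges. Deleting edges until all trees of a packing are edge-minimal is called *pruning*. A packing *saturates* $e$ if it uses $e$ exactly $c_e$ times. A facet is *nontrivial* if it is not defined by a bound $0\le x^k_e\le1$ or by a capacity inequality $\sum_kx^k_e\le c_e$. A packing is *tight* for an inequality if it satisfies it with equality.

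Throughout, $1\le m<N$, $\mathcal M=(T_1,\dots,T_m)$ and $\tau=\sum_{k\le m}|T_k|$. The nets of $\mathcal M$ are *old* and the others are *new*. We abbreviate the two polyhedra by $\operatorname{STP}(\mathcal M)$ and $\operatorname{STP}(\mathcal N)$.

**Definition 2.2** *A facet-defining inequality $a^Tx\ge\alpha$ of $\operatorname{STP}(\mathcal M)$ **lifts** if, with $a^k_e=0$ for all $k>m$, it defines a facet of $\operatorname{STP}(\mathcal N)$. A **completion** of a packing for $\mathcal M$ is a packing for $\mathcal N$ with the same first $m$ entries. It **avoids** $e$ if no tree of a new net contains $e$.*

We use two published theorems.

**Theorem 2.3** ([T61], [N61]) *A graph has $\ell$ edge-disjoint spanning trees if and only if $|\delta(V_1,\dots,V_p)|\ge\ell(p-1)$ for every partition $V_1,\dots,V_p$ of its nodes.*

**Theorem 2.4** ([H01]) *Let the nodes of a graph of maximum degree at most $D$, $D\ge1$, be partitioned into classes of size at least $2D$. Then some stable set contains a node of every class.*

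Finally, a tree $S$ has $2+\sum_v\max\{d_S(v)-2,0\}$ leaves. Hence an edge-minimal Steiner tree $S$ for $T$ satisfies
$$\sum_{v\in V}\max\{d_S(v)-2,0\}\le|T|-2. \tag{2.5}$$
This is a form of equation (2.4) of [GMW96a].

## 3 The Steiner Tree Packing Polyhedron: A Lifting Criterion

We begin with the dimension and with the signs of the coefficients.

**Lemma 3.1** *If for each edge $e$ some packing for $\mathcal N$ does not use $e$, then $\operatorname{STP}(\mathcal N)$ is full-dimensional. Such packings exist if $G$ is $2N$-edge-connected.*

**Proof.** An unused edge can be added to any tree. So every unit vector is a difference of two points of the polyhedron. If $G$ is $2N$-edge-connected, a partition into $p\ge2$ classes is crossed by at least $Np-1\ge N(p-1)$ edges of $G-e$, and Theorem 2.3 applies. $\square$

**Lemma 3.2** *Let $\operatorname{STP}(\mathcal M)$ be full-dimensional, and let $m=1$ or all capacities be one. If $a^Tx\ge\alpha$ defines a nontrivial facet, then each edge is unused in some tight packing, and $a\ge0$.*

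**Proof.** For $m=1$ the capacities are irrelevant, so we may assume that they are one. The facet is not defined by the capacity inequality of $e$, so some tight packing does not use $e$. Adding $e$ to its $k$-th tree shows that $a^k_e\ge0$. $\square$

**Lemma 3.3** *Let $\operatorname{STP}(\mathcal N)$ be full-dimensional and let $a^Tx\ge\alpha$, $a\ge0$, define a facet of $\operatorname{STP}(\mathcal M)$. The inequality lifts if every edge-minimal tight packing $P$ for $\mathcal M$ has the following properties.*

*(i) $P$ has a completion.*

*(ii) For each edge $e$ there is a tight packing $P'$ for $\mathcal M$ that has a completion avoiding $e$, and such that $e\in P'_k$ implies $e\in P_k$ for all $k\le m$.*

**Proof.** The lifted inequality is valid. Since $\operatorname{STP}(\mathcal M)$ contains the projection of $\operatorname{STP}(\mathcal N)$, it is full-dimensional. Since $a\ge0$, pruning a tight packing keeps it tight and removes only edges with coefficient zero.

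Let $b^Tx=\beta$ hold for all tight packings for $\mathcal N$. We first show:

$(*)$ Let $P$ be an edge-minimal tight packing for $\mathcal M$ that does not saturate $e$. If $k>m$, or if $k\le m$, $e\notin P_k$ and $a^k_e=0$, then $b^k_e=0$.

Indeed, the completion given by (ii) is tight and does not saturate $e$, and its $k$-th tree does not contain $e$. Adding $e$ to that tree gives a second tight packing, which proves $(*)$.

For each $e$, some tight packing for $\mathcal M$ does not saturate $e$. Otherwise our inequality would be a positive multiple of $-\sum_{k\le m}x^k_e\ge-c_e$, contrary to $a\ge0$. Pruning such a packing and applying $(*)$ gives $b^k_e=0$ for all $k>m$.

Let $\bar b$ be the restriction of $b$ to the old nets. Take any tight packing $Q$ for $\mathcal M$ and prune it to $P$. If $e\in Q_k\setminus P_k$, then $a^k_e=0$ and $P$ does not saturate $e$, so $b^k_e=0$ by $(*)$. Together with (i) this gives $\bar b^T\chi^Q=\bar b^T\chi^P=\beta$. Thus $(\bar b,\beta)$ is a multiple of $(a,\alpha)$, and the tight packings for $\mathcal N$ span a hyperplane. $\square$

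**Corollary 3.4** *Let $G$ be $2m$-edge-connected. Suppose that every edge-minimal packing for $\mathcal M$ has, for each edge $e$, a completion avoiding $e$. Then both polyhedra are full-dimensional, and every facet-defining inequality $a^Tx\ge\alpha$ of $\operatorname{STP}(\mathcal M)$ with $a\ge0$ lifts.*

**Proof.** By Lemma 3.1, applied to $\mathcal M$, some packing for $\mathcal M$ does not use $e$. Prune it and complete it avoiding $e$. So Lemma 3.1 applies to $\mathcal N$ as well. Now use Lemma 3.3 with $P'=P$. $\square$

## 4 Completing Partial Packings

A spanning tree is a Steiner tree for every net. Our first two lemmas therefore look for spanning trees among the edges left over by the old nets. The first is an analogue of the fact that a $2\ell$-edge-connected graph keeps $\ell$ edge-disjoint spanning trees after the deletion of $\ell$ edges (see [CLS09]).

**Lemma 4.1** *Let $\ell\ge1$ and $\lambda\ge2(m+\ell)$ be integers such that*
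$$|\delta(W)|\ge2m(|W|-1)+\lambda\quad\text{for all }W\subseteq V\text{ with }1\le|W|\le n/2. \tag{4.2}$$
*Let $S_1,\dots,S_m$ be edge-minimal Steiner trees for the old nets, and let $F\subseteq E$ satisfy $|F|\le\min\{m+\ell,\ \lambda-\tau-\ell\}$. Then $G-(S_1\cup\dots\cup S_m\cup F)$ has $\ell$ edge-disjoint spanning trees.*

**Proof.** Let $V_1,\dots,V_p$, $p\ge2$, be a partition and put $C=\delta(V_1,\dots,V_p)$. By Theorem 2.3 we must show that at least $\ell(p-1)$ edges of $C$ remain. We use $2|C|=\sum_j|\delta(V_j)|$ and $\lambda-2m\ge2\ell$.

(1) *All classes have at most $n/2$ nodes.* Then
$$2|C|\ge2m(n-p)+p\lambda\ge2mn+2\ell p.$$
The trees have at most $m(n-1)$ edges in total. So at least $\ell p+m-|F|\ge\ell(p-1)$ edges remain.

(2) *One class, say $V_p$, has more than $n/2$ nodes.* Put $U=V\setminus V_p$ and $u=|U|$. Since $\delta(V_p)=\delta(U)$, condition (4.2) for $V_1,\dots,V_{p-1}$ and $U$ gives
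$$2|C|\ge2m(u-p+1)+(p-1)\lambda+2m(u-1)+\lambda=4m(u-1)+2\lambda+(p-2)(\lambda-2m).$$
Hence $|C|\ge2m(u-1)+\lambda+(p-2)\ell$. Every edge of $C$ has an end in $U$. By (2.5), the number of tree edges with an end in $U$ is at most
$$\sum_{k\le m}\sum_{v\in U}d_{S_k}(v)\le2m(u-1)+\tau.$$
So at least $\lambda-\tau-|F|+(p-2)\ell\ge\ell(p-1)$ edges remain. $\square$

For one old net in a complete graph we need a finer count. The case $n=2\ell+2$ of the next lemma is due to Li and Mao [LM13, Lemma 9].

**Lemma 4.3** *Let $\ell\ge1$, $\varepsilon\in\{0,1\}$ and $n\ge2\ell+2+\varepsilon$. Let $R$ be a set of at most $n-1+\varepsilon$ edges of $K_n$ with $d_R(v)\le n-1-\ell$ for all $v$. Then $K_n-R$ has $\ell$ edge-disjoint spanning trees.*

**Proof.** A partition into $p$ classes is crossed by at least $\binom n2-\binom{n-p+1}2=(p-1)(n-p/2)$ edges. This exceeds $\ell(p-1)$ by at least $(p-1)(n-p+2+\varepsilon)/2$. The last expression is concave in $p$, and it is at least $n-1+\varepsilon$ for $p=3$ and $p=n$. This settles $p\ge3$.

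Let $p=2$. If one class is a single node, the degree bound leaves $\ell$ crossing edges. Otherwise at least $2(n-2)-|R|\ge n-3-\varepsilon\ge\ell$ remain. $\square$

Spanning trees can serve at most $n/2$ nets. For more nets we use paths of length two, a common device in work on terminal-pairability (see [GMM16]). The difficulty here is that the old trees may use almost all edges at some terminals.

**Lemma 4.4** *Suppose that each node lies in at most $\Delta$ new nets, and that the minimum degree $d$ of $G$ satisfies*
$$d\ge n/2+2m+12\Delta+8\quad\text{and}\quad d\ge\tau+\Delta+1.$$
*Then every edge-minimal packing for $\mathcal M$ has, for each edge $e$, a completion avoiding $e$.*

**Proof.** Let $R$ be the union of the old trees and $G'=G-R-e$. Put $D=d-2m$, $\rho=\tau-2m$ and $\eta(v)=\max\{d_R(v)-2m,0\}$. Then $\sum_v\eta(v)\le\rho$ by (2.5), and $D\ge\rho+\Delta+1$. A node $v$ has degree at least $D-\eta(v)-1$ in $G'$.

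*Step 1: moving terminals.* Let $B=\{v\mid\eta(v)>4\Delta\}$. Then $4\Delta|B|\le D$. In $G'$, a node $v\in B$ has at least $D-\eta(v)-|B|$ neighbours outside $B$.

If $B\ne\emptyset$, let $v_0\in B$ maximize $\eta$. Since $\eta(v_0)\le\rho-(|B|-1)$, the node $v_0$ has at least $D-\rho-1\ge\Delta$ such neighbours. Every other $v\in B$ has $\eta(v)\le\rho/2$, and hence at least $D/2-|B|\ge\Delta|B|$ such neighbours. Serving $v_0$ first, we can assign to each $v\in B$ a set of $\Delta$ neighbours outside $B$ so that these sets are disjoint.

For each new net $T_k$ and each $v\in T_k\cap B$, choose an assigned neighbour $v^k$, using different ones for different nets. Reserve the edge $vv^k$ for net $k$ and replace $v$ by $v^k$. This gives sets $T'_k\subseteq V\setminus B$. Each node outside $B$ lies in at most $\Delta+1$ of them and meets at most one reserved edge.

Let $G''$ be $G'$ without the reserved edges. In $G''$, nodes outside $B$ have degree at least $D-4\Delta-2\ge n/2+8\Delta+6$. So any two of them have at least $16\Delta+12$ common neighbours.

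*Step 2: choosing paths.* Order each $T'_k$ and call each pair of consecutive nodes a *demand* of net $k$. Demands of different nets are regarded as distinct. A node lies in at most $\Gamma=2\Delta+2$ demands.

Form an auxiliary graph with one class for each demand $uv$. The members of this class are the paths $u,w,v$ in $G''$. Members of different classes are adjacent if they share an edge. An edge $xy$ can lie on a member only if the demand contains $x$ and the middle node is $y$, or the reverse. So it lies on at most $2\Gamma$ members, and the auxiliary graph has maximum degree at most $2(2\Gamma-1)=8\Delta+6$.

Theorem 2.4 now yields edge-disjoint paths for all demands. With the reserved edges, they form the required trees. $\square$

## 5 Lifting Facets to Larger Net Lists

We first remove disjointness from the theorem of [GMW96a].

**Theorem 5.1** *Let $G=K_n$ have arbitrary capacities, and let $\mathcal N=(T_1,\dots,T_N)$, $N\ge2$, be any net list with*
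$$2N\le n\quad\text{and}\quad|T_1|+N\le n.$$
*Then every nontrivial facet-defining inequality of the Steiner tree polyhedron of $T_1$ lifts to $\operatorname{STP}(G,\mathcal N,c)$.*

**Proof.** Here $m=1$ and $\tau=|T_1|$. Let $a^Tx\ge\alpha$ be the inequality. Lemmas 3.1 and 3.2, applied to the single net, give $a\ge0$. Put $\ell=N-1$. Put $\varepsilon=0$ if $n=2N$, and $\varepsilon=1$ otherwise.

An edge-minimal tree has at most $n-1$ edges and maximum degree at most $\tau\le n-1-\ell$. By Lemma 4.3 it has a completion. This is condition (i) of Lemma 3.3.

Fix an edge $e=uv$. We will find an edge-minimal tight tree $S$ with
$$e\notin S,\qquad d_S(u),\,d_S(v)\le\tau-1,\qquad|S|\le n-2+\varepsilon.$$
Then Lemma 4.3, with $R=S\cup\{e\}$, gives a tight packing for $\mathcal N$ that does not use $e$. This proves condition (ii) and, by Lemma 3.1, full dimension. The theorem then follows from Lemma 3.3.

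*Step 1: the degrees.* Call $z\in\{u,v\}$ a *centre* if some edge-minimal tight tree without $e$ has degree $\tau$ at $z$. In that case $z\notin T_1$, and the tree consists of $\tau$ paths from $z$ to the terminals that meet only in $z$. We call such a tree a *spider* and the paths its *legs*.

Suppose that no edge-minimal tight tree has the first two properties. By Lemma 3.2 there is then at least one centre. Moreover, every edge-minimal tight tree passes through a centre: it either contains $e$ or is a spider.

Choose distinct $t,t'\in T_1$ and put $f=tt'$. Since a centre is not a terminal, $f\ne e$. We claim that some spider $S$ has a leg $L$ that ends in $t$ or $t'$ and satisfies $a(L)\ge a_f$.

This is clear if $a_f=0$, so let $a_f>0$. The facet is nontrivial, so some tight tree $S'$ contains $f$. Pruning cannot remove $f$, so we may take $S'$ edge-minimal. It passes through a centre $z$, which lies, say, in the component of $S'-f$ containing $t$. Let $L$ be the leg ending in $t'$ of a spider $S$ with centre $z$. Then $(S'\setminus\{f\})\cup L$ is a Steiner tree, and validity gives $a(L)\ge a_f$.

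It follows that $(S\setminus L)\cup\{f\}$ is a tight Steiner tree without $e$. If $\tau\ge3$, it is edge-minimal, with degree $\tau-1$ at the centre and at most two elsewhere. If $\tau=2$, it can be pruned to $\{f\}$. Both cases contradict our supposition.

*Step 2: the number of edges.* Among the edge-minimal tight trees with the first two properties, let $S$ have the fewest edges. If $\varepsilon=1$ we are done. So let $n=2N$, which implies $\tau\le n/2$.

Every edge $xy$ lies in a tight tree, where it can be replaced by $xw$ and $wy$. Hence $a_{xy}\le a_{xw}+a_{wy}$ for all distinct $x,y,w$. Let $w\notin T_1$ have degree two in $S$, with neighbours $x,y$. Then $xy=e$, for otherwise replacing $xw,wy$ by $xy$ would contradict the choice of $S$. As $S$ has no cycle, there is at most one such $w$.

By (2.5), at most $\tau-2$ nodes have degree three or more. So $S$ has at most $\tau+(\tau-2)+1\le n-1$ nodes, and $|S|\le n-2$. $\square$

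A disjoint list satisfies $2N\le n$ and $|T_1|+N\le|T_1|+2(N-1)\le n$. Thus Theorem 5.1 contains [GMW96a, Theorem 5.3].

We turn to joint facets and general graphs.

**Theorem 5.2** *Let $G$ be a graph with arbitrary capacities and let $\mathcal N$ be any net list. Suppose that*
$$|\delta(W)|\ge2m(|W|-1)+\max\{2N,\ \tau+N-m+1\}$$
*for all $W\subseteq V$ with $1\le|W|\le n/2$. Then both polyhedra are full-dimensional, and every facet-defining inequality $a^Tx\ge\alpha$ of $\operatorname{STP}(\mathcal M)$ with $a\ge0$ lifts. If $m=1$ or all capacities are one, every nontrivial facet lifts.*

**Proof.** The graph is $2N$-edge-connected. Lemma 4.1, with $\ell=N-m$ and $F=\{e\}$, provides the completions required in Corollary 3.4. The last statement follows from Lemma 3.2. $\square$

If $G$ has minimum degree $d$ and $|W|=w$, then
$$|\delta(W)|\ge w(d-w+1)=d+(w-1)(d-w). \tag{5.3}$$
So Theorem 5.2 applies whenever
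$$d\ge\max\{\lfloor n/2\rfloor+2m,\ 2N,\ \tau+N-m+1\}.$$
It also applies to sparse graphs with sufficient expansion. It is enough that $|\delta(W)|\ge\max\{2N,\tau+N-m+1\}\cdot|W|$ for $|W|\le n/2$.

Next we return to complete graphs and disjoint nets. Here the total number of nets need not be restricted.

**Theorem 5.4** *Let $G=K_n$ have arbitrary capacities and let $\mathcal N$ be a disjoint net list. If $m\ge2$, $n\ge4m+1$ and $\tau\le n-3$, then every facet-defining inequality $a^Tx\ge\alpha$ of $\operatorname{STP}(\mathcal M)$ with $a\ge0$ lifts. For unit capacities, every nontrivial facet lifts.*

**Proof.** By (5.3) and $n\ge4m+1$, condition (4.2) holds with $\lambda=n-1$. Put $\ell=N-m$. Disjointness gives $n-\tau\ge\max\{3,2\ell\}\ge\ell+2$, that is, $n-1\ge\tau+\ell+1$. If $2N\le n-1$, Theorem 5.2 applies.

Otherwise $n=2N$. Then all nets have two terminals, $n\ge4m+2$ and $\ell\ge m+1\ge3$. Consider an edge $e$ and an edge-minimal packing for $\mathcal M$. Its trees are paths, so deleting them leaves minimum degree at least $n-1-2m\ge n/2$.

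Choose a new net $\{s,t\}$ with $st\ne e$. In the remaining graph, $s$ and $t$ are adjacent or have two common neighbours. So they are joined by a path $Q$ with at most two edges that avoids $e$. Apply Lemma 4.1 with $F=Q\cup\{e\}$ and with $\ell-1$ in place of $\ell$. This is permitted because $n-1\ge2(N-1)$ and
$$\min\{N-1,\ n-1-2m-(\ell-1)\}=\min\{N-1,\ell\}\ge3.$$
We obtain a completion avoiding $e$. Corollary 3.4 and Lemma 3.2 finish the proof. $\square$

**Theorem 5.5** *Let $G$ have arbitrary capacities and minimum degree at least*
$$\max\{n/2+2m+12\Delta+8,\ \tau+\Delta+1\}.$$
*If each node lies in at most $\Delta$ new nets, then every facet-defining inequality $a^Tx\ge\alpha$ of $\operatorname{STP}(\mathcal M)$ with $a\ge0$ lifts. If $m=1$ or all capacities are one, every nontrivial facet lifts.*

**Proof.** By (5.3), $G$ is $2m$-edge-connected. Apply Lemma 4.4, Corollary 3.4 and Lemma 3.2. $\square$

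For fixed $m$ and $\tau$ and $G=K_n$, this admits $\Delta=n/24-O(1)$, and hence about $n^2/48$ new nets with two terminals.

**Example 5.6** The grid inequalities of [GMW96a, Theorem 6.8] define facets for two nets of size two in $K_{2h}$. Let $h\ge5$. By Theorem 5.4 they define facets for every disjoint list containing these two nets. By Theorem 5.2 they also do so after the addition of up to $h-3$ arbitrary nets.

## 6 Facets that Do Not Lift

All capacities in this section are one. In each example, $\operatorname{STP}(\mathcal N)$ is full-dimensional, the inequality has a positive right-hand side, and one variable vanishes on all tight packings for $\mathcal N$. These packings then satisfy two independent equations, so the inequality does not lift.

### The Two Bounds for a Single Net

**Proposition 6.1** *For every odd $n\ge7$, the conclusion of Theorem 5.1 fails for some list with $2N=n+1$ and $|T_1|+N=n$.*

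**Proof.** Let $\tau=|T_1|=(n-1)/2$ and add $\tau$ nets equal to $V$. Given an edge $e$, choose a tree on the node set $T_1$ that avoids $e$. Delete this tree and $e$, which are $\tau$ edges in all. Since $K_n$ is $2\tau$-edge-connected, Theorem 2.3 gives $\tau$ edge-disjoint spanning trees in the rest. So $\operatorname{STP}(\mathcal N)$ is full-dimensional.

Let $W=\{t,u\}$ with $t\in T_1$ and $u\notin T_1$, and consider $x^1(\delta(W))\ge1$. We get a tight tree from any edge of $\delta(W)$, the edge $tu$ and any connected spanning subgraph on $V\setminus W$. The edge $tu$ may be omitted if the cut edge meets $t$. So an equation satisfied by all tight trees has zero coefficients outside $\delta(W)$ and equal coefficients on $\delta(W)$. Thus the inequality defines a nontrivial facet for $T_1$.

Let $f=uu'$ with $u'\notin T_1\cup\{u\}$. A tight tree containing $f$ connects $T_1\cup\{u,u'\}$ and has at least $\tau+1$ edges. But the new nets need $\tau(n-1)$ of the $\tau n$ edges. Hence $x^1_f=0$ for all tight packings. $\square$

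For the second bound we need a facet in which a tree of large degree is indispensable. We encode vertex covers of a complete graph, in the manner of the classical reduction from covering problems to Steiner trees [K72]. Facets on graphs that arise in hardness proofs also appear in [CR94].

**Proposition 6.2** *For every $q\ge5$ and $n=\binom q2+q+2$, the conclusion of Theorem 5.1 fails for some list with $2N<n$ and $|T_1|+N=n+1$.*

**Proof.** Put $L=\binom q2$. The nodes are $r,z,y_1,\dots,y_q$ and one node $t_{ij}$ for each pair $\{i,j\}\subseteq\{1,\dots,q\}$. Let $T_1$ consist of $r$ and all $t_{ij}$, and add $q+1$ nets equal to $\{z,y_1\}$. Then $N=q+2$, $2N<n$ and $|T_1|+N=n+1$. Lemma 3.1 gives full dimension. Define
$$a_e=\begin{cases}1&\text{if both ends of $e$ lie in }\{r,y_1,\dots,y_q\},\\ q-2&\text{if $e$ has the form } y_it_{ij},\ zt_{ij}\text{ or }zy_i,\\ q-1&\text{otherwise,}\end{cases}$$
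and $\alpha=(q-2)L+q-1$.

Consider a node set that contains $T_1$. Let $I$ be the set of indices $i$ for which it contains $y_i$, and put $s=q-|I|$. By the greedy algorithm, a minimum spanning tree on this set has weight

- $|I|+(q-2)L+\binom s2=\alpha+(s-1)(s-2)/2$, if $z$ is absent;
- $|I|+(q-2)(L+1)=\alpha+|I|-1$, if $z$ is present and $I\ne\emptyset$;
- $\alpha$, if $z$ is present and $I=\emptyset$.

So $a^Tx\ge\alpha$ is valid. In the second case no minimum spanning tree contains $rz$, because the cheaper edges already connect the set. In the third case every minimum spanning tree contains all edges $zt_{ij}$. Hence the only tight tree containing $rz$ is the star joining $z$ to $T_1$.

To see that the inequality defines a facet, let $b^Tx=\beta$ hold for all tight trees.

(1) Omit $z$ and one $y_l$. We may take any spanning tree on $r$ and the other $y_i$, and attach each $t_{ij}$ to $y_i$ or $y_j$, whichever are present. Varying $l$ shows that $b$ has a common value $\gamma$ on the edges of weight one, and that $b_{y_it_{ij}}=b_{y_jt_{ij}}=:\mu_{ij}$. Moreover $\beta=(q-1)\gamma+\sum\mu_{ij}$.

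(2) Omit $z$, $y_i$ and $y_j$. Now $t_{ij}$ can be attached as a leaf to any other node present. So $b$ equals $\mu_{ij}+\gamma$ on all edges of weight $q-1$ at $t_{ij}$. The edges between two nodes $t_{ij}$ show that all $\mu_{ij}$ have a common value $\mu$.

(3) Use $z$ and $I=\{i\}$. Take $ry_i$ and any two edges of a triangle $z,y_i,t_{ij}$, and attach the remaining terminals to $z$. This gives $b_{zy_i}=b_{zt_{ij}}=\mu$ and $\beta=\gamma+(L+1)\mu$. Comparison with (1) yields $\mu=(q-2)\gamma$.

(4) The star gives $b_{rz}=(q-1)\gamma$.

Thus $(b,\beta)=\gamma(a,\alpha)$, and we have a nontrivial facet. The star leaves only $n-1-|T_1|=q$ edges at $z$ for the $q+1$ new nets. So $x^1_{rz}=0$ for all tight packings. $\square$

For large $q$, the same example shows that neither the term $\tau+N-m+1$ in Theorem 5.2 nor the term $\tau+\Delta+1$ in Theorem 5.5 can be lowered by two.

### Obstruction Inequalities

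Our joint facets come from a version of the familiar minimal cover construction. We identify a packing $P$ for $\mathcal M$ with the set of pairs $(k,e)$ such that $e\in P_k$. A set $Z\subseteq\{1,\dots,m\}\times E$ is an *obstruction* if it contains no packing.

**Lemma 6.3** *Let $Z$ be an obstruction. Suppose that for each edge $g$ some packing for $\mathcal M$ does not use $g$ and has at most one pair outside $Z$. Then, for every maximal obstruction $Z^*\supseteq Z$, the inequality*
$$\sum_{(k,e)\notin Z^*}x^k_e\ge1$$
*defines a nontrivial facet of $\operatorname{STP}(\mathcal M)$.*

**Proof.** The inequality is valid, and the packings in the hypothesis are tight. They also give full dimension by Lemma 3.1. Let $b^Tx=\beta$ hold for all tight packings.

If $(k,g)\in Z^*$, adding this pair to a tight packing that does not use $g$ shows $b^k_g=0$. If $(k,g)\notin Z^*$, then by maximality $Z^*\cup\{(k,g)\}$ contains a packing. This packing contains $(k,g)$ and is tight, so $b^k_g=\beta$. The facet is nontrivial because its right-hand side is positive. $\square$

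### The Factor $2m$

**Theorem 6.4** *Let $m\ge1$ and $K$ be given. For every sufficiently large $h$ there are a graph on $n=4h$ nodes, a partition of its nodes into halves $X,Y$, and a disjoint list of $m+1$ nets of size two with the following properties.*

*(i) $|\delta(X)|=2m(|X|-1)+1$.*

*(ii) $|\delta(W)|\ge2m(|W|-1)+K$ for all $W\ne X,Y$ with $1\le|W|\le n/2$.*

*(iii) Some nontrivial facet for the first $m$ nets does not lift.*

Consequently, for $\gamma<2m$, no condition $|\delta(W)|\ge\gamma(|W|-1)+K$ with $K$ independent of $n$ can replace the hypothesis of Theorem 5.2.

**Proof.** We may assume $K\ge2m+2$. Take nodes $u_i,v_i,u'_i,v'_i$ with indices modulo $h$. Let $X$ consist of all $u_i,u'_i$ and $Y$ of all $v_i,v'_i$. Let $E_0$ consist of all edges $u_iu'_j$ and $v_iv'_j$. Let $Q_m$ be the Hamiltonian path
$$u_1,v_1,u_2,v_2,\dots,u_h,v_h,u'_1,v'_1,\dots,u'_h,v'_h,$$
and let $e=v_hu'_1$ be its middle edge.

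For $1\le k<m$, the edges $u_iv'_{i+2k}$, $u_iv'_{i+2k+1}$ form a cycle of length $2h$. The edges $u'_iv_{i+2k}$, $u'_iv_{i+2k+1}$ form a cycle on the other $2h$ nodes. Delete $u_kv'_{3k}$ and $u'_kv_{3k}$ and add $u_ku'_k$. The result is a Hamiltonian path $Q_k$ with ends $v_{3k},v'_{3k}$.

For large $h$ the paths $Q_1,\dots,Q_m$ are edge-disjoint and have distinct ends. Put $E=E_0\cup Q_1\cup\dots\cup Q_m$. Let $T_k$ be the set of ends of $Q_k$, and let $T_{m+1}=\{u_2,v_1\}$.

*The cuts.* We have $|\delta(X)|=(n-1)+(m-1)(n-2)$, which is (i).

In $K_{h,h}$, a set of $s\le h$ nodes is left by at least $hs-s^2/2\ge hs/2$ edges. Given $W$ as in (ii), let $W_0$ be $X$ or $Y$ if $W$ contains more than half of that set, and $W_0=\emptyset$ otherwise. Let $j\ge1$ be the size of the symmetric difference of $W$ and $W_0$. Then $|\delta(W)\cap E_0|\ge hj/2$.

If $W_0=\emptyset$, then $j=|W|$, and (ii) follows for large $h$. Otherwise, since each node meets at most $2m$ edges of $\delta(X)$,
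$$|\delta(W)|\ge|\delta(X)|+j(h/2-2m),$$
and again (ii) follows. In particular, $G$ is $(2m+2)$-edge-connected, so $\operatorname{STP}(\mathcal N)$ is full-dimensional.

*The obstruction.* Put $R=Q_1\cup\dots\cup Q_{m-1}$ and $H=E_0\setminus R$. The components of $(V,H)$ are $X$ and $Y$. Let $Z$ allow net $k<m$ the edges of $Q_k$, and net $m$ the edges of $R\cup(Q_m-e)$. This is an obstruction, because the first $m-1$ nets need all of $R$.

Every edge $g\notin Q_m-e$ joins a primed and an unprimed node. So $(Q_m-e)\cup\{g\}$ is a Steiner tree for $T_m$. It follows that adding any one of the following pairs to $Z$ creates a packing. Nets not mentioned keep their paths.

(a) $(m,f)$ with $f\in H\cup\{e\}$. Net $m$ uses $(Q_m-e)\cup\{f\}$.

(b) $(k,f)$ with $k<m$ and $f\in H\cup\{e\}$. Replace the subpath of $Q_k$ between the ends of $f$ by $f$. This frees at least two edges. Net $m$ uses $Q_m-e$ and any one of them.

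(c) $(k,f)$ with $k<m$ and $f\in Q_m-e$. Change $Q_k$ as in (b). Suppose that the ends of $f$ are unprimed, and let $w$ be the end nearer to $u_1$ on $Q_m$. Net $m$ follows $Q_m$ from $u_1$ to $w$, takes the freed edge at $w$ to a primed node, and follows $Q_m$ to $v'_h$. If the ends of $f$ are primed, argue in the same way starting from $v'_h$.

We check the hypothesis of Lemma 6.3.

- For $g\in H\cup\{e\}$, use (a) with $f\ne g$.
- For $g\in Q_k$, $k<m$, the two components of $Q_k-g$ are not $X$ and $Y$. So some $f\in H$ joins them. Use (b) and give net $m$ a freed edge other than $g$.
- For $g\in Q_m-e$, route net $m$ through $u_1u'_2$ and the primed half of $Q_m$, or through the unprimed half and $v_1v'_h$. One of these routes avoids $g$.

So a maximal obstruction $Z^*\supseteq Z$ yields a nontrivial facet. It contains none of the pairs in (a)–(c).

*The facet does not lift.* Suppose that $P$ is a tight packing for $\mathcal N$ with $e\in P_m$. Since $(m,e)\notin Z^*$, all other pairs of the old nets lie in $Z^*$. By (b) and (c), $P_1,\dots,P_{m-1}\subseteq R$. These trees use all of $R$, since an unused $g\in R$ would give the packing $(P_1,\dots,P_{m-1},(Q_m-e)\cup\{g\})$ inside $Z^*$.

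By (a), $P_m$ is therefore contained in $Q_m$, and so equals $Q_m$. The old nets now use all of $\delta(X)$, and $T_{m+1}$ cannot be connected. Hence $x^m_e=0$ for all tight packings. $\square$

### Complete Graphs and Disjoint Nets

Finally we show that, even under the hypotheses of [GMW96a], not all joint facets lift.

**Theorem 6.5** *For every $m\ge5$ there is a disjoint list of $m+1$ nets of size two in $K_{4m-6}$ such that some nontrivial facet for the first $m$ nets does not lift.*

Here $\tau=2m\le n-3$, so $n\ge4m+1$ is the only hypothesis of Theorem 5.4 that fails.

**Proof.** Put $r=m-1\ge4$. We start from the classical decomposition of the complete bipartite graph on nodes $u_i,v_i$, with indices modulo $2r$, into the Hamiltonian cycles
$$C_j=\{u_iv_{i+2j},\ u_iv_{i+2j+1}\mid i\in\mathbb Z_{2r}\},\qquad j=0,\dots,r-1.$$
Delete $u_0$ and $v_2$. Let $X$ and $Y$ be the sets of remaining nodes $u_i$ and $v_i$, and let $G$ be the complete graph on $X\cup Y$. It has $4m-6$ nodes and is $(2m+2)$-edge-connected. The cycles break up as follows.

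- $C_0$ leaves the edge $e=u_1v_1$ and a path from $u_2$ to $v_0$ through all other nodes.
- $C_1$ contains $u_0v_2$ and leaves a single path.
- For $j\ge2$, $C_j$ leaves two paths, each from a neighbour of $u_0$ in $C_j$ to a neighbour of $v_2$. We join them into one path by the edge $u_{-2}u_{-3}$ if $j=2$, and by $v_{2j}v_{2j+1}$ if $j\ge3$.

We obtain edge-disjoint paths $Q_1,\dots,Q_r$ that cover $\delta(X)\setminus\{e\}$ and avoid $e$. Each has at most one edge outside $\delta(X)$.

Every node of $G$ is a neighbour of $u_0$ or $v_2$ in exactly one $C_j$. So the ends of the paths, of the joining edges and of $e$ are all distinct. Let $T_k$ be the set of ends of $Q_k$ for $k<m$, and put $T_m=\{u_{-2},v_6\}$ and $T_{m+1}=\{u_1,v_1\}$. This list is disjoint, and its polyhedron is full-dimensional by Lemma 3.1.

Let $H$ consist of the edges inside $X$ or inside $Y$, except the joining edges. On each side, $H$ is a complete graph on at least seven nodes minus a matching, and so is 2-edge-connected. Let $Z$ allow net $k<m$ the edges of $Q_k$, and net $m$ all edges except $e$. This is an obstruction, since the paths leave net $m$ no edge of $\delta(X)$.

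We check the hypothesis of Lemma 6.3. If $g\in H$, keep the paths and route net $m$ through $e$ and $H-g$.

Now let $g\in Q_k$. On the nodes of $Q_k$, the graph $H$ has exactly two components, one in $X$ and one in $Y$. As $Q_k$ has more than one edge in $\delta(X)$, some $f\in H$ joins the two components of $Q_k-g$. Replace the subpath of $Q_k$ between the ends of $f$ by $f$. This subpath contains $g$ and has at least two edges, so it meets $\delta(X)$. Its ends are on the same side, so it meets $\delta(X)$ an even number of times and contains an edge $g'\ne g$ of $\delta(X)$. Route net $m$ through $g'$ and $H-f$. The resulting packing uses neither $g$ nor $e$, so it also covers the case $g=e$.

Thus a maximal obstruction $Z^*\supseteq Z$ yields a nontrivial facet. The first of these packings shows that $(m,e)\notin Z^*$.

Suppose that $P$ is a tight packing for $\mathcal N$ with $e\in P_m$. Then all other pairs of the old nets lie in $Z^*$. The tree $P_{m+1}$ joins the ends of $e$ without using $e$. So
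$$\bigl(P_1,\dots,P_{m-1},\ (P_m\setminus\{e\})\cup P_{m+1}\bigr)$$
is a packing contained in $Z^*$, a contradiction. Hence $x^m_e=0$ for all tight packings. $\square$

## Conclusions

For one net in a complete graph, disjointness can be replaced by two numerical bounds, and both are sharp. For $m$ nets in a general graph, a cut condition with the optimal factor $2m$ suffices to lift all facets with nonnegative coefficients. For complete graphs and disjoint nets with $\tau\le n-3$, the number of nodes needed to guarantee this is $4m+O(1)$.

Some cases remain open. Theorems 5.4 and 6.5 leave the range $4m-5\le n\le4m$, and we have not decided the case $m\ge2$, $\tau=n-2$. We have not optimized the factor 12 in Theorem 5.5. The results do not cover joint facets with negative coefficients, which under our hypotheses require capacities above one. Nor do they cover the grid graphs of VLSI routing, whose cuts are too small.

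## References

[CLS09] P. A. Catlin, H.-J. Lai, Y. Shao: *Edge-connectivity and edge-disjoint spanning trees*, Discrete Mathematics 309, 2009, 1033–1040.

[CR94] S. Chopra, M. R. Rao: *The Steiner tree problem I, II*, Mathematical Programming 64, 1994, 209–229 and 231–246.

[GMM16] E. Győri, T. R. Mezei, G. Mészáros: *Terminal-pairability in complete graphs*, arXiv:1605.05857, 2016.

[GMW96a] M. Grötschel, A. Martin, R. Weismantel: *Packing Steiner trees: polyhedral investigations*, Mathematical Programming 72, 1996, 101–123. Statement numbers refer to the preprint version.

[GMW96b] M. Grötschel, A. Martin, R. Weismantel: *Packing Steiner trees: further facets*, European Journal of Combinatorics 17, 1996, 39–52.

[H01] P. E. Haxell: *A note on vertex list colouring*, Combinatorics, Probability and Computing 10, 2001, 345–347.

[K72] R. M. Karp: *Reducibility among combinatorial problems*, in: Complexity of Computer Computations, Plenum Press, New York, 1972, 85–103.

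[LM13] X. Li, Y. Mao: *Graphs with large generalized (edge-)connectivity*, arXiv:1305.1089, 2013.

[M92] A. Martin: *Packen von Steinerbäumen: Polyedrische Studien und Anwendung*, Ph.D. Thesis, Technische Universität Berlin, 1992.

[N61] C. St. J. A. Nash-Williams: *Edge-disjoint spanning trees of finite graphs*, Journal of the London Mathematical Society 36, 1961, 445–450.

[T61] W. T. Tutte: *On the problem of decomposing a graph into n connected factors*, Journal of the London Mathematical Society 36, 1961, 221–230.
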